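# Decentralized Frequency Control with Capacity Limits and Inexact Inertia and Damping: A Sharp Condition for Convergence on Linearized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Low, Zhao and Mei proposed a decentralized controller that restores frequency and tie-line flows at minimum cost and respects capacity limits at all times. Their convergence theorem needs the exact power imbalance of each area. Without load measurement, this requires exact inertia and damping constants. We determine how wrong these constants may be. We assume a linearized lossless network, first-order actuators, smooth strongly convex costs, and constant load changes that each area can cover. If each area satisfies one explicit inequality, then on every connected network, every trajectory starting within the capacity limits converges exponentially to an optimal equilibrium. Exact constants satisfy the inequality for all positive gains, and upper bounds on the constants suffice to tune the controller. The inequality is sharp: for any parameter values that strictly reverse it, there is an unstable two-area network in which one area has these values and the other has exact constants.

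## I. Introduction

Control areas in an interconnection are usually expected to cover their own load changes. Each area should do so cheaply, using its own measurements, and without driving any generator or load beyond its capacity. For this *per-node balance* problem, Wang et al. [1] designed a saturated primal-dual controller. Their main result [1, Theorem 4] proves convergence to an optimal equilibrium for quadratic costs and primal gains equal to the reciprocal actuator time constants. It gives no rate.

That controller integrates the local power imbalance. When the load is not measured, the imbalance is reconstructed from the swing equation using the inertia $M_j$ and damping $D_j$ of the area [1, Remark 2]. An operator only has estimates $\hat M_j,\hat D_j$, and the theorem does not apply if either is wrong.

Related work falls into two groups. The first develops optimization-based controllers. Network-wide balance is treated in [2] and a nonlinear network model in [3]. Mo and Liu [4] add transient frequency bounds to per-node balance, using the net load and the true inertia and damping. For load-side controllers with communication, Mallada, Zhao and Low [5] and Chen, Zhao and Li [6] give sufficient bounds on the damping error. The latter paper also proves exponential convergence when capacity limits are dropped.

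The second group seeks decentralized stability certificates. Dissipativity and Popov-like conditions appear in [7], [8]. Pates and Mallada [9] certify networks of linear buses with a shared multiplier, and point to Popov and Zames–Falb multipliers as a route to nonlinear extensions. Simpson-Porco and Monshizadeh [10] show, for a more general plant than ours, that sufficiently slow automatic generation control (AGC) is stable for all positive frequency biases. To our knowledge, no exact tolerance to inertia and damping errors is known for the saturated controller of [1].

We show that the tolerance is
$$
\kappa_j\Big[M_j-\hat M_j+\tau_j\big(\sqrt{\hat D_j}-\sqrt{D_j}\big)^2\Big]<1+\frac{D_j}{h_j}.
$$
Here $\kappa_j$ is the integral gain, $\tau_j$ bounds the response times, and $h_j$ is the sum of the reciprocal cost curvatures. For the linearized model of Section II, with smooth strongly convex costs and feasible constant loads, we obtain the following.

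1. *Convergence:* if every area satisfies the inequality, convergence is exponential from every state within the capacity limits, on every connected network. The exponent does not depend on the initial state.
2. *Tuning:* the restriction on the primal gains in [1] disappears, and upper bounds on $M_j,D_j$ replace their exact values. The case $\hat M_j=0$ gives a global result for a saturated AGC loop with an explicit gain bound.
3. *Transients:* after a load step from the cost-minimizing schedule, frequency and net-export deviations obey a bound independent of the size and the lines of the network.
4. *Sharpness:* suppose an area has quadratic costs, an interior optimum and a common response time $\tau_j$. If it strictly reverses the inequality, a single neighbor with exact estimates can destabilize it.

Section II gives the model and Section III the results. Section IV works out two examples, and Section V concludes. Proofs are in the appendices.

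## II. Network Model

The areas are the nodes $j\in N$ of a finite connected graph with incidence matrix $C$. Let $B$ be the diagonal matrix of positive line parameters and $L:=CBC^T$. All variables are deviations from schedule. Area $j$ has angle $\theta_j$, frequency $\omega_j$, constant uncontrollable load $p_j$ and net export $f_j:=(L\theta)_j$.

Area $j$ owns a finite nonempty set $I_j$ of resources. Resource $i$ injects power $q_i$ and receives the command $u_i$. With the imbalance $\Delta_j:=\sum_{i\in I_j}q_i-p_j$, the dynamics are
$$
\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=\Delta_j-D_j\omega_j-f_j,\qquad T_i\dot q_i=-q_i+u_i, \tag{1}
$$
where $M_j,D_j,T_i>0$. The operational constraints are
$$
q_i(t)\in X_i:=[\underline q_i,\overline q_i],\qquad t\ge0, \tag{2}
$$
with finite $\underline q_i<\overline q_i$.

The model of [1] has two resources per area, $q=P^g_j$ and $q=-P^l_j$. Its generator command cancels the droop term $-\omega_j/R_j$, and $u_i$ denotes the command after this cancellation.

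## III. Per-Node Power Balance

### A. Control goals

We want $\omega$ and all line flows to return to zero, and $q$ to approach the solution of
$$
\min\ \sum_i c_i(q_i)\qquad\text{s.t.}\quad q_i\in X_i\ \text{ for all } i,\qquad \Delta_j=0\ \text{ for all } j. \tag{3}
$$
We use two assumptions.

**A1:** Each $c_i:\mathbb R\to\mathbb R$ is differentiable, and the difference quotients of $c_i'$ lie in $[\alpha_i,\bar\alpha_i]\subset(0,\infty)$.

**A2:** $\sum_{i\in I_j}\underline q_i\le p_j\le\sum_{i\in I_j}\overline q_i$ for all $j\in N$.

Problem (3) then has a unique solution $q^*$. For $c_i(q)=\alpha_iq^2/2$, these goals describe the optimal solution in [1].

### B. Decentralized controller

For $j\in N$ and $i\in I_j$, let
$$
u_i=\big[q_i-\gamma_i\big(c_i'(q_i)+\omega_j+\lambda_j\big)\big]_{X_i},\qquad
\dot\lambda_j=\kappa_j\big(\hat M_j\dot\omega_j+\hat D_j\omega_j+f_j\big). \tag{4}
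$$
Here $[\cdot]_{X_i}$ is the projection onto $X_i$, the constants $\gamma_i,\kappa_j,\hat D_j$ are positive, and $\hat M_j\ge0$.

**Remark 1 (Implementation).** With exact estimates, $\dot\lambda_j=\kappa_j\Delta_j$, and (4) is the controller of [1]. No differentiation is needed, since $\lambda_j-\kappa_j\hat M_j\omega_j$ is $\kappa_j$ times an integral of the area control error $\hat D_j\omega_j+f_j$. For $\hat M_j=0$, $\lambda_j$ is the usual AGC integrator with bias $\hat D_j$.

The closed-loop state is $w:=(\tilde\theta,\omega,q,\lambda)$, where $\tilde\theta:=C^T\theta$ lies in the range of $C^T$. Under A1 the vector field is globally Lipschitz, so solutions are unique and exist for all time.

By (1), the price $v_j:=\omega_j+\lambda_j$ satisfies
$$
\dot v_j=\kappa_j(\Delta_j+m_j\dot\omega_j+\delta_j\omega_j),\qquad
m_j:=\frac1{\kappa_j}+\hat M_j-M_j,\quad \delta_j:=\hat D_j-D_j. \tag{5}
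$$

### C. Rationale for the condition

Let $\overline T$ be the largest $T_i$ in the network, and put
$$
h_j:=\sum_{i\in I_j}\frac1{\alpha_i},\qquad
\tau_j:=\max\Big\{\overline T,\ \max_{i\in I_j}\frac{T_i}{\gamma_i\alpha_i}\Big\}. \tag{6}
$$
Our condition on area $j$ is
$$
\boxed{\ \kappa_j\Big[M_j-\hat M_j+\tau_j\big(\sqrt{\hat D_j}-\sqrt{D_j}\big)^2\Big]<1+\frac{D_j}{h_j}.\ } \tag{7}
$$
Only $\overline T$ in (7) is not local to the area.

To see where (7) comes from, take an unsaturated area with quadratic costs and $T_i/(\gamma_i\alpha_i)=\tau$ for all its resources. Drop the index $j$. In deviations from equilibrium, $\tau\dot\Delta+\Delta=-hv$. Together with (1) and (5), this gives $-f=\mathcal Y(s)\omega$, where
$$
\mathcal Y(s):=Ms+D+\frac{ms+\delta}{P(s)},\qquad P(s):=1+\frac{s(1+\tau s)}{\kappa h}. \tag{8}
$$
At $s=\mathrm i\Omega$, with $z:=\tau\Omega^2/(\kappa h)$,
$$
\begin{aligned}
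|P|^2\operatorname{Re}\mathcal Y
&=D(1-z)^2+\delta(1-z)+\frac z\tau\Big(m+\frac D{\kappa h}\Big)\\
&=\big(z\sqrt D-\sqrt{\hat D}\big)^2+\frac z\tau\Big[m+\frac D{\kappa h}-\tau\big(\sqrt{\hat D}-\sqrt D\big)^2\Big].
\end{aligned} \tag{9}
$$
For such an area, (7) says exactly that small oscillations are damped at every frequency. Theorem 3 shows that this small-signal condition also suffices for large signals, with saturation and unequal resources.

### D. Optimality and uniqueness of the equilibrium

Let $q_i^\circ(v)$ minimize $c_i(q)+vq$ over $X_i$, and define
$$
\Phi_j(v):=\sum_{i\in I_j}q_i^\circ(v),\qquad \Lambda_j:=\{v:\Phi_j(v)=p_j\}.
$$
Estimation errors do not move the equilibria.

**Theorem 1.** Under A1 and A2, each $\Lambda_j$ is a nonempty closed interval. The equilibria of (1), (4) are exactly the points with $\tilde\theta=0$, $\omega=0$, $q=q^*$ and $\lambda_j\in\Lambda_j$ for all $j$. The equilibrium is unique if every area has a resource with $q_i^*$ in the interior of $X_i$.

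### E. Stability and exponential convergence

We restrict the initial state as in [1].

**A3:** $q_i(0)\in X_i$ for all $i$.

**Lemma 2** (cf. [1, Lemma 3]). Under A1 and A3, the constraints (2) hold for all $t\ge0$.

Let $\mathcal W$ be the set of states with $q_i\in X_i$ for all $i$. The *type* of area $j$ is the list consisting of $M_j,D_j,\hat M_j,\hat D_j,\kappa_j$ and $(T_i,\gamma_i,\alpha_i,\bar\alpha_i)_{i\in I_j}$.

**Theorem 3.** Suppose A1–A3 hold and every area satisfies (7).

1. There are $\rho>0$ and a continuous function $\Psi:\mathcal W\to[0,\infty)$, vanishing at the equilibria, such that every trajectory converges to an equilibrium $w^*$ and
$$
\|w(t)-w^*\|\le\Psi(w(0))\,e^{-\rho t},\qquad t\ge0. \tag{10}
$$
In particular, every equilibrium is Lyapunov stable in $\mathcal W$.

2. If also $0\in X_i$ and $c_i'(0)=0$ for all $i$, and $w(0)=0$, then
$$
\sup_{t\ge0}\|\omega(t)\|^2+\int_0^\infty\big(\|\omega\|^2+\|\dot\omega\|^2+\|f\|^2\big)\,dt\le K\|p\|^2. \tag{11}
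$$
The constant $K$ depends only on which types occur. It does not depend on the number of areas, the graph, the line parameters or the capacity limits.

The rate $\rho$ may depend on the network and the load.

**Remark 2 (Tuning).** Condition (7) holds in each of the following cases.

1. The estimates are exact and the gains are arbitrary. The setting of [1, Theorem 4] is the subcase with quadratic costs and $\gamma_i=1/T_i$.
2. Bounds $M_j\le\overline M_j$ and $D_j\le\overline D_j$ are known, $\kappa_j$ is arbitrary, and
$$\hat D_j=\overline D_j/4,\qquad \hat M_j\ge\overline M_j+\tau_j\overline D_j/4.$$
The bracket in (7) is then nonpositive.
3. $\hat M_j=0$, $D_j>0$ is arbitrary, $\kappa_j\tau_jh_j\le1$ and $\kappa_j(M_j+\tau_j\hat D_j)\le1$. This follows from $(\sqrt{\hat D_j}-\sqrt{D_j})^2<\hat D_j+D_j$.

The proof of Theorem 3 is in Appendix B. The argument in [1] rests on a saddle-point structure, which the terms $\delta_j\omega_j$ in (5) disturb. We instead apply one filter $1+\sigma s$, with $\sigma$ slightly above $\overline T$, to all network signals. This preserves the energy balance of the network. Each area then uses its own multiplier $s(1+\sigma s)/(s+\epsilon)$, with $\epsilon$ chosen to reach the threshold in (9).

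The multiplier is the sum of a Popov and a Zames–Falb multiplier [11], [12]. Sharing a weight across a network follows [9]. For storage functions built from convex conjugates see [13], and for dissipation inequalities between derivatives see [14]. We prove all the inequalities that we use.

### F. Sharpness

**Theorem 4.** Let area 1 satisfy A2 and have costs $c_i(q)=\alpha_iq^2/2$. Suppose that, for every $i\in I_1$, the optimum $q_i^*$ is interior to $X_i$ and $T_i\le T_i/(\gamma_i\alpha_i)=\tau$. Suppose also that
$$
\kappa_1\Big[M_1-\hat M_1+\tau\big(\sqrt{\hat D_1}-\sqrt{D_1}\big)^2\Big]>1+\frac{D_1}{h_1}. \tag{12}
$$
Then one can attach, by one line, a second area satisfying A1 and A2, with exact estimates and actuator time constant $\tau$, such that the unique equilibrium is unstable. Moreover, the trajectory from almost every initial state in $\mathcal W$ fails to converge.

In this network $\tau_1=\tau$. Every choice of the seven numbers in (7) is realized by an area of this kind. Hence, boundary cases aside, (7) is the weakest condition on these numbers that guarantees convergence on all networks. A particular network may be stable without it. The proof is in Appendix C.

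## IV. Case Studies

Both studies are analytical.

### A. Two areas without inertia compensation

Take two identical areas, each with two resources, quadratic costs and an interior optimum. Let
$$T_i=\gamma_i=\alpha_i=1,\qquad D=\hat D=1,\qquad \hat M=0,\qquad \kappa=\tfrac12.$$
These primal gains follow the rule of [1]. Here $h=2$ and $\tau=1$, so Theorem 3 gives global convergence for $M<3$, whatever the line.

Now choose the line parameter $M/2$. The antisymmetric modes solve $\mathcal Y(s)+M/s=0$. With $z=s+1/s$, this becomes
$$
Mz^2+(M+1)z+3-M=0.
$$
For $M>3$ there is a root $z>0$, and hence a mode with $\operatorname{Re}s>0$. For $M=3$ there are modes $s=\pm\mathrm i$. The system is affine near its equilibrium, so these give periodic orbits. Thus "$<$" in (7) cannot be replaced by "$\le$".

### B. The four-area data of [1]

Use the parameters in [1, Table I] with $\gamma_i=1/T_i$. If $\hat M_j\ge M_j$ and $0<\hat D_j\le4D_j$, the bracket in (7) is at most $\tau_jD_j$. The integral gains below therefore guarantee convergence for all such estimates, under A2 and A3.

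| Area | $D_j$ | $h_j$ | $\tau_j$ | Admissible gains |
|---|---|---|---|---|
| 1 | 0.040 | 9/10 | 8 | $\kappa_1\le3.26$ |
| 2 | 0.045 | 13/20 | 72/5 | $\kappa_2\le1.65$ |
| 3 | 0.050 | 16/15 | 50/3 | $\kappa_3\le1.25$ |
| 4 | 0.055 | 2/3 | 121/12 | $\kappa_4\le1.95$ |

## V. Conclusion

Under A1–A3, condition (7) makes the saturated per-node controller converge exponentially to the optimum on every connected linearized lossless network, despite errors in inertia and damping. The condition is sharp in the sense of Theorem 4. Nonlinear power flows and higher-order turbine models are not covered. For areas whose resources have different response times, we have proved sufficiency only.

## Appendix A: Proofs of Theorem 1 and Lemma 2

In the appendices, $K$ denotes a positive constant that is independent of time and of the trajectory. Its value may change between occurrences.

**Lemma A.1.** Under A1 and A2, the following hold for each $j$ and $i\in I_j$.

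1. $\Lambda_j$ is a nonempty closed interval, and $q_i^\circ(v)=q_i^*$ for $v\in\Lambda_j$. For every real $v$,
$$\sum_{i\in I_j}|q_i^\circ(v)-q_i^*|=|\Phi_j(v)-p_j|.$$
2. $\min\{1,\operatorname{dist}(v,\Lambda_j)\}\le K|\Phi_j(v)-p_j|$ for every real $v$.
3. In closed loop, $\dot q_i=0$ if and only if $q_i=q_i^\circ(v_j)$. Moreover,
$$T_i|\dot q_i|\ge\min\{1,\gamma_i\alpha_i\}\,|q_i-q_i^\circ(v_j)|.$$

*Proof.* The function $q_i^\circ(v)=[(c_i')^{-1}(-v)]_{X_i}$ is continuous. On a compact interval it decreases from $\overline q_i$ to $\underline q_i$ at rate at least $1/\bar\alpha_i$, and it is constant on either side. By A2, $\Lambda_j$ is a nonempty closed interval.

For $v\in\Lambda_j$, the point $(q_i^\circ(v))_{i\in I_j}$ is feasible and minimizes the Lagrangian of the area's problem, so it is optimal. For general $v$, monotonicity shows that no two of the differences $q_i^\circ(v)-q_i^*$ have opposite signs. This proves part 1.

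The real line splits into finitely many intervals on which $\Phi_j$ is either constant or decreasing at rate at least $\min_i1/\bar\alpha_i$. The second alternative holds immediately outside any finite endpoint of $\Lambda_j$. This gives part 2 near $\Lambda_j$, and monotonicity gives it elsewhere.

Finally, $-T_i\dot q_i$ is the median of
$$q_i-\overline q_i,\qquad \gamma_i(c_i'(q_i)+v_j),\qquad q_i-\underline q_i.$$
As a function of $q_i$, this median increases at rate at least $\min\{1,\gamma_i\alpha_i\}$ and vanishes at $q_i^\circ(v_j)$. ∎

*Proof of Theorem 1.* At an equilibrium $C^T\omega=0$, so all $\omega_j$ equal some $\omega_0$. By (4), $\hat D_j\omega_0+f_j=0$. Since $\sum_jf_j=0$ and $\hat D_j>0$, we get $\omega_0=0$ and $f=0$. Hence $\tilde\theta=0$ and $\Delta=0$. Lemma A.1 gives $q_i=q_i^\circ(\lambda_j)$, so $\lambda_j\in\Lambda_j$ and $q=q^*$. The converse follows by substitution. If $q_i^*$ is interior, then $\lambda_j=-c_i'(q_i^*)$. ∎

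*Proof of Lemma 2.* By (1),
$$q_i(t)=e^{-t/T_i}q_i(0)+\frac1{T_i}\int_0^te^{-(t-s)/T_i}u_i(s)\,ds.$$
This is an average of points of $X_i$. ∎

## Appendix B: Proof of Theorem 3

Put $x_i:=q_i-q_i^*$ and
$$
n_i:=-v_j-c_i'(q_i)-\frac{T_i}{\gamma_i}\dot q_i. \tag{B.1}
$$
Then $\gamma_in_i$ is the argument of the projection in (4) minus $u_i$. So $n_i$ lies in the normal cone of $X_i$ at $u_i$. Since $q_i,q_i^*\in X_i$, we have $n_i\dot q_i\ge0$ and $n_i(u_i-q_i^*)\ge0$. Define
$$
G_j:=\omega_j^2+\dot\omega_j^2+\Delta_j^2+\sum_{i\in I_j}\big(\dot q_i^2+n_i\dot q_i\big),\qquad
U_j:=G_j+\sum_{i\in I_j}n_i(u_i-q_i^*).
$$
These are continuous nonnegative functions on $\mathcal W$ that vanish at the equilibria.

Observe that $|\Phi_j(v_j)-p_j|\le|\Delta_j|+\sum_{i\in I_j}|q_i-q_i^\circ(v_j)|$. Parts 1 and 3 of Lemma A.1 therefore give
$$
|\Phi_j(v_j)-p_j|+\sum_{i\in I_j}|x_i|\le K\sqrt{G_j}, \tag{B.2}
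$$
where $K$ depends only on the type of area $j$.

The next lemma handles both the cost and the saturation. Fix $t_0\ge0$ and $0<\sigma<1/\epsilon$. For a locally Lipschitz function $\xi$ on $[t_0,\infty)$, define
$$
\mathcal H\xi:=\sigma\dot\xi+(1-\sigma\epsilon)(\xi-\bar\xi),\qquad
\dot{\bar\xi}=\epsilon(\xi-\bar\xi),\quad\bar\xi(t_0)=\xi(t_0).
$$
In the sense of distributions,
$$
(\partial_t+\epsilon)\mathcal H\xi=(1+\sigma\partial_t)\dot\xi. \tag{B.3}
$$

**Lemma B.1.** Let $x$ be continuously differentiable, $\xi$ locally Lipschitz, $0\le T<\sigma$, and $y:=x+T\dot x$. Suppose $\xi(t)\in\partial F(y(t))$ for all $t$, in one of the following cases.

- (a) $T=0$, and $F$ is differentiable and strongly convex with $F(0)=F'(0)=0$. Put $\Xi:=\dot\xi\dot x$.
- (b) $T>0$, and $F$ is the convex indicator function of a compact interval containing $0$ and all $x(t)$. Put $\Xi:=\xi\dot x/T$.

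Then there is a locally Lipschitz function $S(t)\ge0$ such that, almost everywhere,
$$
(x+\sigma\dot x)\,\mathcal H\xi\ge\dot S+\sigma(\sigma-T)\,\Xi.
$$
Moreover, $S(t_0)\le K(\xi y+T\xi\dot x)(t_0)$, with $K$ depending only on $T,\sigma,\epsilon$.

*Proof.* In both cases the conjugate $F^*$ is finite, convex and nonnegative, and $y\in\partial F^*(\xi)$. Let
$$\Gamma(x,\xi):=F(x)+F^*(\xi)-x\xi\ge0,\qquad \chi:=\xi-\bar\xi.$$

If $\zeta$ is locally Lipschitz, then for almost every $t$ we have $\frac d{dt}F^*(\zeta)=g\dot\zeta$ for every $g\in\partial F^*(\zeta(t))$. Indeed, $s\mapsto F^*(\zeta(s))-g\zeta(s)$ is minimal at $s=t$. This rule and the monotonicity of $\partial F^*$ give
$$
\tfrac d{dt}F^*(\xi)=y\dot\xi,\qquad \tfrac d{dt}F^*(\bar\xi)\le\epsilon y\chi. \tag{B.4}
$$
Also $\frac d{dt}F(x)\le\xi\dot x$. This is an equality in case (a). In case (b), $F(x)\equiv0$ and $T\xi\dot x=\xi(y-x)\ge0$. Hence
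$$
\tfrac d{dt}\Gamma(x,\bar\xi)\le\xi\dot x+\epsilon y\chi-\bar\xi\dot x-\epsilon x\chi=(1+\epsilon T)\chi\dot x.
$$
Since $x+\sigma\dot x=y+(\sigma-T)\dot x$, it follows that
$$
(x+\sigma\dot x)\chi\ge\dot S_0,\qquad
S_0:=\frac1\epsilon F^*(\bar\xi)+\frac{\sigma-T}{1+\epsilon T}\,\Gamma(x,\bar\xi).
$$

In case (b), (B.4) also gives $\frac d{dt}\Gamma(x,\xi)=T\dot x\dot\xi-\xi\dot x$. So in both cases
$$
(x+\sigma\dot x)\dot\xi=\dot S_1+(\sigma-T)\Xi,
$$
where $S_1:=F^*(\xi)$ in case (a), and $S_1:=F^*(\xi)+\frac{\sigma-T}{T}\Gamma(x,\xi)$ in case (b).

Take $S:=\sigma S_1+(1-\sigma\epsilon)S_0$. The bound at $t_0$ follows from $\bar\xi(t_0)=\xi(t_0)$, $F^*(\xi)\le\xi y$ and $\Gamma(x,\xi)=T\xi\dot x$. ∎

**Lemma B.2.** Under the hypotheses of Theorem 3, there are $\sigma,\eta,K>0$, depending only on the types that occur, with the following property. Put $W_j:=\omega_j+\sigma\dot\omega_j$. For every trajectory, every $j$ and all $0\le t_0\le t_1$,
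$$
\eta\int_{t_0}^{t_1}G_j\,dt\le KU_j(t_0)+\int_{t_0}^{t_1}W_j\big(D_jW_j-\Delta_j-\sigma\dot\Delta_j\big)\,dt. \tag{B.5}
$$

*Proof.* We suppress the area index, and sums run over $i\in I_j$.

*Step 1: constants.* Let $\mu_\pm:=(\sqrt{\hat D}\pm\sqrt D)^2$. Condition (7) reads $\tau\mu_-<m+D/(\kappa h)$. For $a_i\in(0,\alpha_i)$ and $\sigma>\overline T$, put
$$
\ell_i:=\frac{T_i}{\gamma_ia_i},\qquad \ell:=\max\{\sigma,\max_i\ell_i\},\qquad h':=\sum\frac1{a_i},\qquad \vartheta:=\frac D{\kappa h'}.
$$
Since (7) is strict, we can choose $a_i$ near $\alpha_i$, and one $\sigma$ near $\overline T$ for all areas, so that $\ell\mu_-<m+\vartheta$ in every area.

Choose $\mu\in(\mu_-,\mu_+)$ with $\ell\mu<m+\vartheta$, and set
$$
k:=m+2\vartheta,\qquad \epsilon:=\frac\mu k,\qquad \nu:=\frac{1-\epsilon\ell}{\kappa h'},\qquad b_0:=\delta-\mu,\qquad b_1:=m-k.
$$
Then $k>\ell\mu>0$, so $0<\epsilon<1/\ell\le1/\sigma$ and $\nu>0$. Direct calculation gives
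$$
4kD\epsilon-b_0^2=(\mu-\mu_-)(\mu_+-\mu)>0,\qquad
4kD\nu-b_1^2=4\vartheta(m+\vartheta-\ell\mu)>0.
$$
Hence there is $\beta\in(0,4kD)$ such that
$$
e_0:=\beta\epsilon-b_0^2>0,\qquad e_1:=\beta\nu-b_1^2>0. \tag{B.6}
$$

*Step 2: the filtered price equation.* Put $g_i:=c_i'(q_i)-c_i'(q_i^*)-a_ix_i$. Then (B.1) becomes
$$
v+a_i(x_i+\ell_i\dot x_i)+g_i+n_i=-c_i'(q_i^*). \tag{B.7}
$$
Let $Y_i:=x_i+\sigma\dot x_i$ and $Y:=\sum Y_i=\Delta+\sigma\dot\Delta$. Define auxiliary signals by
$$
\dot A_i+\epsilon A_i=Y_i,\qquad \dot Z+\epsilon Z=W,\qquad A_i(t_0)=Z(t_0)=0,
$$
and put $A:=\sum A_i$. Set
$$
r_i:=\kappa(A+m\dot Z+\delta Z)+a_i\big[\ell_i\dot Y_i+(1-\epsilon\ell_i)\dot A_i\big]+\mathcal Hg_i+\mathcal Hn_i. \tag{B.8}
$$
By (5), (B.3) and (B.7), in the sense of distributions,
$$
(\partial_t+\epsilon)r_i=(1+\sigma\partial_t)\,\partial_t\big[v+a_i(x_i+\ell_i\dot x_i)+g_i+n_i\big]=0.
$$

Differentiating (B.7) also gives, almost everywhere,
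$$a_i\ell_i\dot Y_i+\sigma\dot g_i+\sigma\dot n_i=a_i(\ell_i-\sigma)\dot x_i-\sigma\dot v.$$
So $r_i$ has a continuous representative, and $r_i(t)=r_i(t_0)e^{-\epsilon(t-t_0)}$ with
$$
r_i(t_0)=\big[\kappa mW+a_i(1-\epsilon\ell_i)Y_i+a_i(\ell_i-\sigma)\dot x_i-\sigma\dot v\big](t_0).
$$
By (5) and (B.2), $|Y_i|\le K\sqrt G$ and $|r_i(t_0)|\le K\sqrt{G(t_0)}$. The Cauchy–Schwarz inequality yields
$$
\int_{t_0}^{t_1}\sum r_iY_i\,dt\le K\Big(G(t_0)\int_{t_0}^{t_1}G\,dt\Big)^{1/2}. \tag{B.9}
$$

*Step 3: the resources.* Apply Lemma B.1(a) to $\xi=g_i$, with
$$F(x)=c_i(q_i^*+x)-c_i(q_i^*)-c_i'(q_i^*)x-a_ix^2/2.$$
Here $\dot g_i\dot x_i\ge(\alpha_i-a_i)\dot q_i^2$. Apply Lemma B.1(b) to $\xi=n_i$, with $T=T_i$ and the interval $X_i-q_i^*$. Adding the two results gives a function $S_i\ge0$ with $S_i(t_0)\le KU(t_0)$, by (B.2), and
$$
Y_i(\mathcal Hg_i+\mathcal Hn_i)\ge\dot S_i+J_i,\qquad
J_i:=\sigma^2(\alpha_i-a_i)\dot q_i^2+\frac{\sigma(\sigma-T_i)}{T_i}\,n_i\dot q_i. \tag{B.10}
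$$

The quadratic form
$$Q(z):=\sum a_i(1-\epsilon\ell_i)z_i^2-\kappa\nu\Big(\sum z_i\Big)^2$$
is nonnegative, because $(\sum z_i)^2\le h'\sum a_iz_i^2$ and $\ell_i\le\ell$. With $\mathbf A:=(A_i)_{i\in I_j}$, we have
$$
\sum a_i(1-\epsilon\ell_i)\dot A_iY_i=\kappa\nu\dot AY+Q(\dot{\mathbf A})+\frac\epsilon2\,\frac d{dt}Q(\mathbf A). \tag{B.11}
$$

*Step 4: the estimation errors.* By the definitions of $b_0$ and $b_1$,
$$m\dot Z+\delta Z=kW+b_0Z+b_1\dot Z.$$
Substituting $Y=\dot A+\epsilon A$ and $W=\dot Z+\epsilon Z$ and expanding gives the identity
$$
\begin{aligned}
&\frac\beta4W^2+(A+\nu\dot A+b_0Z+b_1\dot Z)Y\\
&\qquad=\dot\Pi+\frac1\beta\Big[\Big(\frac\beta2(\epsilon Z-\dot Z)+b_0A-b_1\dot A\Big)^2+e_0A^2+e_1\dot A^2\Big],
\end{aligned} \tag{B.12}
$$
where
$$
\begin{aligned}
\Pi&:=\frac{\beta\epsilon}2Z^2+(b_0+\epsilon b_1)AZ+\Big(\frac{1+\nu\epsilon}2+\frac{b_0b_1}\beta\Big)A^2\\
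&\phantom{:}=\frac1{2\beta\epsilon}\Big[\big(\beta\epsilon Z+(b_0+\epsilon b_1)A\big)^2+(e_0+\epsilon^2e_1)A^2\Big]\ge0.
\end{aligned}
$$

*Step 5: summation.* Let
$$
V:=\sum\Big(S_i+\frac{a_i\ell_i}2Y_i^2\Big)+\frac\epsilon2Q(\mathbf A)+\kappa\Pi.
$$
Then $V\ge0$ and $V(t_0)\le KU(t_0)$. Multiply (B.8) by $Y_i$, sum over $i$, and use (B.10)–(B.12). This gives
$$
\sum r_iY_i+\kappa k\,W(DW-Y)\ \ge\ \dot V+\kappa\Big(kD-\frac\beta4\Big)W^2+\frac\kappa\beta\big(e_0A^2+e_1\dot A^2\big)+\sum J_i.
$$
By (B.6) and $\beta<4kD$, the terms after $\dot V$ dominate a positive multiple of
$$W^2+Y^2+\sum(\dot q_i^2+n_i\dot q_i).$$
Moreover,
$$
W^2=\omega^2+\sigma^2\dot\omega^2+\sigma\tfrac d{dt}\omega^2,\qquad Y^2\ge\Delta^2+\sigma\tfrac d{dt}\Delta^2.
$$
Integrate over $[t_0,t_1]$ and discard the nonnegative boundary terms at $t_1$. For some $\eta'>0$,
$$
\eta'\int_{t_0}^{t_1}G\,dt\le KU(t_0)+\int_{t_0}^{t_1}\sum r_iY_i\,dt+\kappa k\int_{t_0}^{t_1}W(DW-Y)\,dt.
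$$
By (B.9), the middle term is at most $\frac{\eta'}2\int_{t_0}^{t_1}G\,dt+KG(t_0)$. Absorb it, divide by $\kappa k$, and take the worst constants over the finitely many types. This proves (B.5). ∎

*Proof of Theorem 3.* From now on, $W$, $\Delta$ and $\omega$ are vectors indexed by $N$, and $M,D$ are diagonal matrices. Put $G:=\sum_jG_j$ and $U:=\sum_jU_j$.

Let $\Theta:=\theta+\sigma\omega$. Since $\sigma$ is the same in all areas, (1) gives
$$\dot\Theta=W,\qquad M\dot W=\Delta+\sigma\dot\Delta-DW-L\Theta.$$
The energy $\mathcal E:=\frac12W^TMW+\frac12\Theta^TL\Theta\ge0$ therefore satisfies
$$\dot{\mathcal E}=-W^T(DW-\Delta-\sigma\dot\Delta).$$
Sum (B.5) over $j$ and let $t_1\to\infty$. For every $t\ge0$,
$$
R(t):=\int_t^\infty G\,ds\le\frac1\eta\big(\mathcal E(t)+KU(t)\big). \tag{B.13}
$$

*Part 2.* At $t=0$ we have $u_i=n_i=\dot q_i=0$, $\Delta_j=-p_j$ and $\dot\omega_j=-p_j/M_j$. Hence
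$$U(0)=\sum_j(1+M_j^{-2})p_j^2,\qquad \mathcal E(0)=\sum_j\frac{\sigma^2p_j^2}{2M_j}.$$
By (1), $f_j^2\le KG_j$. Also $\|\omega(t)\|^2\le\int_0^\infty(\|\omega\|^2+\|\dot\omega\|^2)\,ds$. Thus (B.13) gives (11), and every constant used so far depends only on the types.

*Part 1.* Constants may now depend on all system data. Since $\theta^TL\theta\le K\|L\theta\|^2\le KG$, we have $\mathcal E\le KG$. Hence $R\le KU$.

By (B.2) and Lemma A.1(2), there is $G_0>0$ such that, whenever $G\le G_0$, each area has some $v_j^*\in\Lambda_j$ with $|v_j-v_j^*|\le K\sqrt G$. The number $n_i^*:=-v_j^*-c_i'(q_i^*)$ lies in the normal cone of $X_i$ at $q_i^*$, so $n_i^*(u_i-q_i^*)\le0$. Using (B.1) and (B.2),
$$
n_i(u_i-q_i^*)\le(n_i-n_i^*)(x_i+T_i\dot q_i)\le KG.
$$
Consequently there is $\rho>0$, independent of the trajectory, such that
$$
\dot R=-G\le-2\rho R\qquad\text{whenever }G\le G_0.
$$
At all other times $\dot R\le0$, and those times have total measure at most $R(0)/G_0$. Therefore
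$$
R(t)\le R(0)\,e^{2\rho R(0)/G_0}\,e^{-2\rho t}.
$$

By (1) and (5), $\|\dot w\|^2\le KG$, so $\int_t^{t+1}\|\dot w\|\,ds\le K\sqrt{R(t)}$. Summing over consecutive unit intervals shows that $w(t)$ has a limit $w^*$, and that (10) holds with
$$\Psi:=K\sqrt U\,e^{KU}.$$
The limit of a trajectory of a continuous autonomous system is an equilibrium. Finally, $\|w(t)-w(0)\|\le2\Psi(w(0))$, and $\Psi$ is continuous and vanishes at the equilibria. This gives Lyapunov stability. ∎

## Appendix C: Proof of Theorem 4

Let $\mathcal Y_1$ be the function (8) for area 1. Choose $\Omega>0$ so that $z=\sqrt{\hat D_1/D_1}$ in (9). By (12), $\operatorname{Re}\mathcal Y_1(\mathrm i\Omega)<0$. By continuity, there is $s_0$ near $\mathrm i\Omega$ such that
$$
\zeta:=-1/\mathcal Y_1(s_0)\quad\text{satisfies}\quad|\arg\zeta|<\arg s_0<\pi/2.
$$
Pick $\psi$ strictly between $|\arg\zeta|$ and $\arg s_0$. Then $\zeta$ is a positive combination of $s_0$ and $e^{-\mathrm i\psi}$. That is,
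$$
\zeta=\frac{s_0}{B_{12}}+\frac1y,\qquad B_{12}>0,\quad\arg y=\psi. \tag{C.1}
$$
We use $B_{12}$ as the line parameter.

Give area 2 exact estimates, $\kappa_2=1$ and $p_2=0$. Give it one resource with range $[-1,1]$, cost $\alpha q^2/2$, time constant $\tau$ and gain $1/\alpha$. By (8),
$$
\mathcal Y_2(s)=M_2s+D_2+\frac s{1+\alpha s(1+\tau s)}.
$$
For large $\alpha$, the number $y-s_0/(1+\alpha s_0(1+\tau s_0))$ has argument in $(0,\arg s_0)$. It therefore equals $M_2s_0+D_2$ for some $M_2,D_2>0$. With these values, $\mathcal Y_2(s_0)=y$.

By Theorem 1 the equilibrium is unique. No projection is active near it, so the system is affine there. The polynomials $P_j$ in (8) do not vanish at $s_0$, since they are quadratics with positive coefficients. Set
$$
f_1=-f_2=e^{s_0t},\qquad \omega_j=-\frac{f_j}{\mathcal Y_j(s_0)},\qquad \Delta_j=-\frac{m_js_0+\delta_j}{P_j(s_0)}\,\omega_j,
$$
$$
q_i-q_i^*=\frac{\Delta_j}{\alpha_ih_j},\qquad v_j-\lambda_j^*=-\frac{1+\tau s_0}{h_j}\,\Delta_j.
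$$
These complex signals satisfy the swing equations, the unsaturated resource equations and (5). By (C.1) they also satisfy the line equation $\dot f_1=B_{12}(\omega_1-\omega_2)$. Thus $s_0$ is an eigenvalue with positive real part, and the equilibrium is unstable.

A convergent trajectory must tend to this equilibrium. At some integer time it therefore lies in the stable affine subspace of the local affine system, which has measure zero. The backward flow maps are Lipschitz, so the initial states of convergent trajectories lie in a countable union of null sets. ∎
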